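\documentclass[pre,a4paper,nofootinbib,amssymb,amsmath]{revtex4}

\begin{document}

\title{A short proof of the three-component Floquet spectrum of the splay state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Floquet spectrum of the splay state is derived for a large number $N$ of
globally coupled, suprathreshold leaky integrate-and-fire neurons, interacting
through $\alpha$-pulses whose width is either fixed or proportional to $1/N$.
Zillmer, Livi, Politi and Torcini found that the spectrum of the corresponding
fixed point of the event-driven map is made of (i) mean-field modes, (ii)
short-wavelength modes and (iii) isolated eigenvalues. We give a short proof of
this result that treats both pulse-widths at once. A rank-one determinant gives
the characteristic polynomial, Poisson summation expresses it through a single
series, and the three components are three limits of that series. The proof
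accounts for all multipliers, with their multiplicities, and corrects the
formula for the isolated eigenvalues inside the unit circle. As a consequence,
for inhibitory pulses of width proportional to $1/N$ and large $N$, the fixed
point is stable when the limiting ratio of interspike interval to pulse-width
exceeds $r_c\approx2.676$, and unstable when it is below $r_c$.
\end{abstract}

\maketitle

\section{Introduction}

In a splay state, identical neurons fire in turn at equal time intervals. It is
the simplest example of asynchronous activity, and so a natural place to ask
whether mean-field theory predicts the stability of a large but finite network.
For leaky integrate-and-fire neurons, the mean-field spectrum was obtained by
Abbott and van Vreeswijk \cite{abbott}. Zillmer, Livi, Politi and Torcini
\cite{zlpt} then discovered that it is only one of three components of the
Floquet spectrum. There are also short-wavelength modes, which are
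asymptotically marginal for a fixed pulse-width but acquire finite exponents
when the width is of order $1/N$. In the latter regime there are isolated
eigenvalues too, with exponents proportional to $N$. This decomposition, with
its explicit formulas, is the main result of Ref.~\cite{zlpt} and the one that
we prove here.

The derivation in Ref.~\cite{zlpt} expands the event-driven map in $1/N$,
differentiates the implicit interspike interval, eliminates the field
perturbations, and solves a recursion along the network. This is done once for
each pulse-width, without error estimates. Calamai, Politi and Torcini
\cite{calamai} carried out the elimination and the recursion exactly. By
expanding the outcome to second order, they obtained the $1/N^2$ law for the
short-wavelength exponents at fixed width. Nonlinear velocity fields and other
pulse shapes were later studied perturbatively and numerically
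\cite{olmi12,olmi14}. Another route is to write the potential as a sum over
past spikes and to linearize the firing times
\cite{gerstner,bressloff,coombes}. It gives the characteristic equation as an
infinite sum, and Bressloff \cite{bressloff} applied it to splay states of
finite networks.

Our proof needs neither the profile of the potentials nor the eigenvectors, and
the map is never expanded. If the reset is regarded as the subtraction of a
constant, the network is a linear system that receives the same kick at every
spike. Its Jacobian is then a rank-one perturbation of a matrix with known
spectrum, and the characteristic polynomial follows in a few lines. After
Poisson summation, mean-field theory is the central term of a series whose full
sum describes the other two components.

The ingredients are known. The relabelling of the neurons is taken from
Ref.~\cite{zlpt}, and the sum over past spikes from
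Refs.~\cite{gerstner,bressloff,coombes}. The rank-one form of the Jacobian and
the use of sums over harmonics are standard in the theory of relay feedback
\cite{astrom,tsypkin}. What we add is their combination into a single argument,
which justifies the limits and shows that no multiplier is missed. It also
leads to two corrections of Ref.~\cite{zlpt}, whose equation numbers we quote
from the arXiv version. Its Eq.~(28) describes only the isolated eigenvalues
outside the unit circle, and its Eq.~(30) contains a misprint. As in that
paper, the object of study is the fixed point of the event-driven map. We show
that for large $N$ it is a true orbit of the network at fixed pulse-width, for
excitatory coupling, and in an explicit range of narrow inhibitory pulses.

Section~\ref{sec:model} introduces the model and computes the characteristic
polynomial. Section~\ref{sec:spectrum} extracts the three components and
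completes the proof. The consequences for stability are drawn in
Sec.~\ref{sec:phase}, and Sec.~\ref{sec:end} contains some closing remarks.

\section{The model}\label{sec:model}

The membrane potentials obey
\begin{equation}
 \dot x_i=a-x_i+gE(t),\qquad i=1,\dots,N,
\end{equation}
where $a>1$ and $g<1$ throughout. A neuron that reaches $x_i=1$ is reset to $0$
and adds to the field $E$ a pulse $E_s(t)/N$, with
$E_s(t)=\alpha^2te^{-\alpha t}$. Equivalently, $\dot E=P-\alpha E$ and
$\dot P=-\alpha P$, and $P$ jumps by $\alpha^2/N$ at each spike. We let
$N\to\infty$ either with $\alpha>0$ fixed ({\it finite pulse-width}) or with
$\alpha=\beta N$ and $\beta>0$ fixed ({\it vanishing pulse-width}).

\subsection{Event-driven map}

Let $X=(x_1-a,\dots,x_N-a,E,P)^\top$, and let $\ell$ be the row vector that
extracts the first coordinate. Between spikes $\dot X=AX$, with a constant
matrix $A$. A spike of neuron 1 adds to $X$ the constant vector
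$b=(-1,0,\dots,0,\alpha^2/N)^\top$. Let $R$ be the cyclic relabelling
$j\mapsto j-1$ of the neurons; it commutes with $A$. On the hyperplane
$\ell X=1-a$, where neuron 1 is about to fire, the event-driven map is
\begin{equation}\label{eq:map}
 X\mapsto Re^{At(X)}(X+b),
\end{equation}
where the time $t(X)$ is such that the image lies on the hyperplane again.
Reference~\cite{zlpt} records the state just after the spike, which is an
affine change of coordinates.

The splay state is a fixed point with $t(X)=\tau=T_N/N$, where $T_N$ is the
period of each neuron. Put $L=Re^{A\tau}$, $r_N=\alpha\tau$ and $q=e^{-r_N}$.
The matrix $L$ is block triangular. One block is $e^{-\tau}$ times a cyclic
shift and the other has the double eigenvalue $q$, so that
\begin{equation}\label{eq:detL}
 \det(\mu-L)=(\mu^N-e^{-T_N})(\mu-q)^2 .
\end{equation}
In particular, the powers of $L$ decay exponentially. Let $\epsilon(t)$ be the
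response of a membrane to one pulse, defined by $\dot\epsilon=E_s-\epsilon$ and
$\epsilon(0)=0$. The kick $b$ sends a pulse to all neurons and resets one of
them. Hence
\begin{equation}\label{eq:kick}
 \ell R^me^{At}b=\frac gN\,\epsilon(t)-e^{-t}\,\mathbf 1_{N|m},
\end{equation}
where $\mathbf 1_{N|m}$ is $1$ if $N$ divides $m$ and $0$ otherwise.

The fixed-point equation $X=L(X+b)$ has the solution $X=\sum_{m\ge1}L^mb$.
By Eq.~\eqref{eq:kick}, the condition $\ell X=1-a$ reads
\begin{equation}\label{eq:TN}
 c_N:=\frac1{e^{T_N}-1}=a-1+\frac g{T_N}\,\tau\sum_{m\ge1}\epsilon(m\tau).
\end{equation}
Since $\int\epsilon=1$ and $\int|\dot\epsilon|\le2$, the Riemann sum
$\tau\sum\epsilon(m\tau)$ differs from $1$ by at most $2\tau$, whatever
$\alpha$ is. The function $t/(e^t-1)-(a-1)t$ decreases from $1$ with slope at
most $-(a-1)$. It therefore takes the value $g$ at a unique $T>0$, for which
\begin{equation}\label{eq:T}
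 c:=\frac1{e^T-1}=a-1+\frac gT .
\end{equation}
For large $N$, the intermediate value theorem gives a solution of
Eq.~\eqref{eq:TN}, and every solution satisfies
$(a-1)|T_N-T|\le2|g|T_N/N$. Thus $T_N\to T$ and $r_N\to r$, where $r=0$ for
finite pulse-width and $r=\beta T$ for vanishing pulse-width.

At a spike the field equals $N^{-1}\sum_mE_s(m\tau)=r_N^2q/[T_N(1-q)^2]$.
The velocity at threshold, $v_N=a-1+gE$, therefore tends to
\begin{equation}\label{eq:v}
 v=a-1+\frac gT\left(\frac{r/2}{\sinh(r/2)}\right)^2 ,
\end{equation}
with $v=c$ if $r=0$. This number lies between $a-1$ and $c$, so it is positive.
For large $N$, the implicit function theorem then defines $t(X)$ smoothly in a
neighbourhood of the fixed point in $\mathbb R^{N+2}$.

\subsection{Linear stability}

The Floquet multipliers are the $N+1$ eigenvalues of the map, linearized on the
hyperplane. Let $\chi(\mu)$ be their monic characteristic polynomial. The
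Floquet exponent of a multiplier $\mu$ is $\lambda=\tau^{-1}\ln|\mu|$.

Let $f=AX$ be the velocity at the fixed point, so that $\ell f=v_N$. A
perturbation $\delta X$ is mapped to $L\,\delta X+f\,\delta t$, where
$\delta t$ makes the first coordinate vanish. The Jacobian is thus
$J=L-f\ell L/v_N$. It maps $\mathbb R^{N+2}$ into $\ker\ell$, so its
characteristic polynomial is $\mu\chi(\mu)$. For $|\mu|\ge1$, the formula for
the determinant of a rank-one perturbation gives
\[
 \frac{\mu\chi(\mu)}{\det(\mu-L)}
 =1+\frac{\ell L(\mu-L)^{-1}f}{v_N}
 =\frac{\mu\,\ell(\mu-L)^{-1}f}{v_N}.
\]
Applying $A$ to the fixed-point equation yields $f=Lf+LAb$, that is,
$(\mu-1)f=(\mu-L)f-LAb$. Consequently,
\[
 \frac{v_N(\mu-1)\chi(\mu)}{\det(\mu-L)}
 =v_N-\sum_{m\ge1}\mu^{-m}\,\ell L^mAb
 =v_N-\frac gN\sum_{m\ge1}\dot\epsilon(m\tau)\mu^{-m}
   -\frac1{e^{T_N}\mu^N-1},
\]
where the last step uses the time derivative of Eq.~\eqref{eq:kick}. Define
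\[
 S(\mu)=\tau\sum_{m\ge1}\dot\epsilon(m\tau)\mu^{-m},\qquad
 D_N(\mu)=v_N-\frac g{T_N}S(\mu).
\]
With Eq.~\eqref{eq:detL}, we obtain the exact identity
\begin{equation}\label{eq:main}
 v_N(\mu-1)\chi(\mu)
 =(\mu-q)^2\left[\mu^ND_N(\mu)-e^{-T_N}\bigl(D_N(\mu)+1\bigr)\right].
\end{equation}
It shows that $S$ is rational, and it extends to all $\mu$ as an identity
between rational functions. At $\mu=1$ it gives $D_N(1)=c_N$, so we also have
\begin{equation}\label{eq:DN}
 D_N(\mu)=c_N+\frac g{T_N}\,[S(1)-S(\mu)].
\end{equation}

It remains to evaluate $S$. Poisson's formula
$\tau\sum_m\phi(m\tau)=\sum_n\hat\phi(2\pi n/\tau)$ holds if $\phi$ is
continuous and both $\phi$ and its Fourier transform decay at least as an
inverse square. Take $\phi(t)=\dot\epsilon(t)e^{-zt/\tau}$ for $t\ge0$ and
$\phi=0$ for $t<0$, with $\mathrm{Re}\,z\ge0$. The hypotheses hold because
$\dot\epsilon$ vanishes at $0$, decays exponentially, and has the Laplace
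transform $\alpha^2s/[(s+1)(s+\alpha)^2]$. The result is
\begin{equation}\label{eq:poisson}
 S(e^z)=\sum_{n\in\mathbb Z}\frac{z_n}{z_n+\tau}\,\frac{r_N^2}{(z_n+r_N)^2},
 \qquad z_n=z+2\pi in .
\end{equation}
Both sides are meromorphic, so this holds for all $z$.

\section{The Floquet spectrum}\label{sec:spectrum}

We now let $N\to\infty$ in Eqs.~\eqref{eq:main} and \eqref{eq:poisson}. For
bounded $z$, the terms of the series with large $|n|$ are
$\mathcal O(n^{-2})$ uniformly in $N$, so limits can be taken term by term.

Two textbook facts about sequences of holomorphic functions will be used. By
the maximum principle, locally uniform convergence away from finitely many
interior points extends across those points. By Hurwitz's theorem, if the limit
is not identically zero, the functions eventually have as many zeros as the
limit in any closed disc of the domain whose boundary contains no zero of the
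limit. This is what we mean when we say that zeros converge {\it with
multiplicities}.

\subsection{Long wavelengths}

Put $\mu=e^{\Lambda\tau}$ with $\Lambda$ bounded, and let $w=\lim1/\alpha$, so
that $w=0$ for vanishing pulse-width. Each term with $n\ne0$ has the same limit
in $S(\mu)$ as in $S(1)$, and cancels in Eq.~\eqref{eq:DN}. The term $n=0$
leaves
\begin{equation}\label{eq:DLW}
 D_N(e^{\Lambda\tau})\to
 d(\Lambda):=c-\frac gT\,\frac{\Lambda}{(\Lambda+1)(1+w\Lambda)^2}.
\end{equation}
Moreover, $\mu^N\to e^{\Lambda T}$, $(\mu-1)/\tau\to\Lambda$ and
$(\mu-q)/(1-q)\to1+w\Lambda$. By Eq.~\eqref{eq:main}, the entire functions
$v_N\tau Te^T(1-q)^{-2}\chi(e^{\Lambda\tau})$ converge to
\begin{align}
 G(\Lambda)&=\frac{T(1+w\Lambda)^2}{\Lambda}
   \left[\bigl(e^{(\Lambda+1)T}-1\bigr)d(\Lambda)-1\right]\nonumber\\
 &=(aT+g)(1+w\Lambda)^2\,\frac{e^{\Lambda T}-1}{\Lambda}
   -g\,\frac{e^{(\Lambda+1)T}-1}{\Lambda+1},\label{eq:G}
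\end{align}
where we used $ce^T=c+1=a+g/T$. The convergence is locally uniform away from
$\Lambda=0$ and the poles of $d$, and hence everywhere. Since $(c+1)T>1$ and
$g<cT$, we have $G(0)=(c+1)T^2-g/c>0$. Hurwitz's theorem now gives the first
component.

\medskip\noindent
{\bf (i)} {\it For either pulse-width, the numbers $\Lambda$ such that
$e^{\Lambda\tau}$ is a multiplier converge in bounded regions, with
multiplicities, to the zeros of $G$.}

\medskip\noindent
The equation $G=0$ is the mean-field equation of Ref.~\cite{abbott}, with the
trivial factor $\Lambda(\Lambda+1)$ divided out. For $w=1/\alpha$ and $w=0$ it
gives Eqs.~(18) and (24) of Ref.~\cite{zlpt}, respectively.

\subsection{Short wavelengths}

Suppose now that $\mu$ tends to a finite limit $\mu_*\ne0$ and that
$N|\mu-1|\to\infty$. Then $\tau/z_n\to0$ for every $n$. For finite pulse-width
also $r_N/z_n\to0$, so that $S(\mu)\to0$. For vanishing pulse-width and
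$\mu_*\ne e^{-r}$, the limiting series is summed by
$\sum_n(y+2\pi in)^{-2}=e^y/(e^y-1)^2$. In both cases,
\begin{equation}\label{eq:D}
 D_N(\mu)\to D(\mu_*),\qquad
 D(\mu):=v-\frac{gr^2}{T}\,\frac{\mu e^r}{(\mu e^r-1)^2},
\end{equation}
where $D\equiv c$ if $r=0$.

Take $\mu=e^{i\varphi_k}e^{\tau\zeta}$ with $\zeta=\lambda+i\omega$ bounded,
$\varphi_k=2\pi k/N\to\varphi\in[-\pi,\pi]$ and $|k|\to\infty$. The factors
$\mu-1$ and $\mu-q$ in Eq.~\eqref{eq:main} do not vanish for large $N$. Since
$\mu^N=e^{T_N\zeta}$, the square bracket converges, locally uniformly in
$\zeta$, to $e^{T\zeta}D(e^{i\varphi})-e^{-T}[D(e^{i\varphi})+1]$. Hurwitz's
theorem gives the second component.

\medskip\noindent
{\bf (ii)} {\it Let $|k|\to\infty$ and $\varphi_k\to\varphi\in[-\pi,\pi]$, with
$D(e^{i\varphi})\ne0,-1$. The numbers $\lambda+i\omega$ such that
$e^{i\varphi_k}e^{\tau(\lambda+i\omega)}$ is a multiplier converge in bounded
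regions to the values of
\begin{equation}\label{eq:SW}
 -1+\frac1T\ln\left[1+\frac1{D(e^{i\varphi})}\right],
\end{equation}
with exactly one for each branch of the logarithm.}

\medskip\noindent
A change of branch amounts to a shift of $k$, so there is one multiplier per
wavenumber. For finite pulse-width $1+1/D=e^T$, and the principal value is
$\lambda=\omega=0$, as in Eqs.~(19) and (20) of Ref.~\cite{zlpt}. For vanishing
pulse-width we recover Eqs.~(22) and (25)--(27) of that paper, where $K=-1/D$.

Conversely, call a sequence of multipliers a {\it short-wavelength sequence} if
$\mu\to e^{i\varphi}$ and $N|\mu-1|\to\infty$. Along any such sequence the
bracket in Eq.~\eqref{eq:main} eventually vanishes, so that
\begin{equation}\label{eq:lambda}
 \lambda=-1+\frac1{T_N}\ln\left|1+\frac1{D_N(\mu)}\right|
 \ \longrightarrow\
 \lambda(\varphi):=-1+\frac1T\ln\left|1+\frac1{D(e^{i\varphi})}\right| .
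\end{equation}
This includes the exceptional values $D=0$ and $D=-1$, where the limit is
$+\infty$ and $-\infty$, respectively.

\subsection{Isolated eigenvalues}

Away from the unit circle, one of the two terms in the bracket of
Eq.~\eqref{eq:main} is exponentially negligible. By Eq.~\eqref{eq:D},
\begin{align*}
 \mu^{-N-1}\chi(\mu)&\to\frac{(\mu-e^{-r})^2D(\mu)}{v\,\mu(\mu-1)}
   &&\text{for }|\mu|>1,\\
 \chi(\mu)&\to\frac{e^{-T}(\mu-e^{-r})^2\,[D(\mu)+1]}{v\,(1-\mu)}
   &&\text{for }|\mu|<1 .
\end{align*}
The convergence is locally uniform. It extends across $\infty$, $0$ and (if
$r>0$) $e^{-r}$, where the left-hand sides are holomorphic. The first limit
equals $1$ at infinity. Hurwitz's theorem gives the third component.

\medskip\noindent
{\bf (iii)} {\it The multipliers remain bounded. In each of the regions
$|\mu|>1$ and $|\mu|<1$ they converge, with multiplicities, to the roots in
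that region of
\begin{equation}\label{eq:iso}
 u\,(\mu e^r-1)^2=\frac{gr^2}{T}\,\mu e^r,\qquad
 u=\begin{cases}v&\text{for }|\mu|>1,\\ v+1&\text{for }|\mu|<1.\end{cases}
\end{equation}
A root $\mu_*$ of this kind yields an exponent
$\lambda\sim(N/T)\ln|\mu_*|$.}

\medskip\noindent
The roots are $e^{-r}(1+B\pm\sqrt{B^2+2B})$, with $B=gr^2/(2Tu)$. For $u=v$
this is Eq.~(28) of Ref.~\cite{zlpt}. That formula thus gives all the unstable
isolated eigenvalues, whereas for the stable ones $v$ must be replaced by
$v+1$. For finite pulse-width, Eq.~\eqref{eq:iso} has only the double root
$\mu=1$, so all multipliers approach the unit circle.

Finally, take any sequence of multipliers with $N\to\infty$. Being bounded, it
has a convergent subsequence along which $N|\mu-1|$ either is bounded or tends
to infinity. In the first case the subsequence is described by (i). In the
second it is a short-wavelength sequence if its limit lies on the unit circle,
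and it is described by (iii) otherwise. Hence {\it the three components exhaust
the spectrum}. This completes the proof of the main result.

\section{Phase diagram}\label{sec:phase}

We call the splay state stable if all multipliers satisfy $|\mu|<1$, and
unstable if one satisfies $|\mu|>1$. By the subsequence argument just given,
stability for large $N$ can be checked on each component separately.

\subsection{Finite pulse-width}

Here $\lambda(\varphi)\equiv0$, and the sign of the short-wavelength exponents
has to be read from the leading order of the series. Write the members of a
short-wavelength sequence as $\mu=e^{\tau\lambda+i\varphi}$, where
$\varphi\in[-\pi,\pi]$ now depends on $N$. Then $\lambda\to0$ and
$N|\varphi|\to\infty$. Therefore $z_n$, $z_n+\tau$ and $z_n+r_N$ all equal
$i(\varphi+2\pi n)[1+o(1)]$, uniformly in $n$. The same holds for the terms
$n\ne0$ of $S(1)$, with $\varphi=0$. Writing $\sim$ when a ratio tends to $1$,
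we obtain from Eq.~\eqref{eq:poisson}
\[
 S(\mu)\sim-\frac{r_N^2}{4\sin^2(\varphi/2)},\qquad
 S(1)\sim-\frac{r_N^2}{12}.
\]
Both expressions tend to zero, and they cannot cancel, since the first is at
least three times the second in modulus. Insert them in Eq.~\eqref{eq:DN}, and
linearize the exact formula for $\lambda$ in Eq.~\eqref{eq:lambda} around
$D_N=c_N$. For $g\ne0$ this gives
\begin{equation}\label{eq:N2}
 \lambda\sim-\frac{g\alpha^2}{N^2c(c+1)}
 \left[\frac1{4\sin^2(\varphi/2)}-\frac1{12}\right].
\end{equation}
This is the $1/N^2$ law observed in Ref.~\cite{zlpt} and computed in
Ref.~\cite{calamai}. The argument also covers the crossover to long
wavelengths, where $\varphi\to0$ and $N|\varphi|\to\infty$.

The bracket in Eq.~\eqref{eq:N2} is positive. It follows that, {\it for fixed
$\alpha$ and large $N$, the splay state is unstable if $g<0$. If $0<g<1$, it is
stable when all zeros of $G$ have negative real part, and unstable when one has
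positive real part.} Since $G(0)>0$, zeros can cross the imaginary axis only in
complex conjugate pairs.

The two field multipliers, which equal $q$ when $g=0$, belong to component (i)
in this regime. For $g\ne0$ there are still at least two multipliers that
approach $1$ from inside the unit circle, because $G$ has two zeros in the left
half-plane. For $g>0$, this follows from $G(-\infty)=+\infty$ and
$G(-\alpha)<0<G(0)$.

For $g<0$, note that $S(0)=0$, by letting $\mathrm{Re}\,z\to-\infty$ in
Eq.~\eqref{eq:poisson}. Hence $|\chi(0)|=q^2e^{-T_N}(1+1/v_N)$, where
$v_N=c_N+gS(1)/T_N=c_N+\mathcal O(N^{-2})$. The sum of all exponents,
$\tau^{-1}\ln|\chi(0)|$, thus tends to $-2\alpha$. By Eq.~\eqref{eq:N2}, the
negative exponents all come from a bounded region of the $\Lambda$-plane, so
$G$ has a zero with negative real part. Since $G>0$ on the real axis, the
complex conjugate of this zero is a second one.

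\subsection{Vanishing pulse-width}

Equations~\eqref{eq:v} and \eqref{eq:D} give $D(1)=a-1$. For $g>0$ this lies
between $0$ and $c$, so that $\lambda(0)>0$. By (ii), {\it for $0<g<1$ and any
$\beta>0$, the splay state is unstable for large $N$.}

Let now $g<0$, and put $\gamma=|g|/(cT)$. Then
\begin{equation}\label{eq:Dpi}
 D(-1)=c\left[1+\gamma\left(1-\frac{r^2\cosh r}{\sinh^2r}\right)\right].
\end{equation}
In the expansion
\[
 \sinh^2r-r^2\cosh r=\sum_{n\ge2}\frac{2^{2n-1}-2n(2n-1)}{(2n)!}\,r^{2n},
\]
the first coefficient is negative and all others are positive. After division
by $r^4$ the sum is strictly increasing, so there is a unique $r_c>0$ with
\begin{equation}\label{eq:rc}
 \sinh^2r_c=r_c^2\cosh r_c .
\end{equation}
Evaluating both sides at $2$ and $3$ shows that $2<r_c<3$; numerically,
$r_c\approx2.676$. The difference $D(-1)-c$ has the sign of $r-r_c$.
Equation~\eqref{eq:rc} is equivalent to Eq.~(30) of Ref.~\cite{zlpt} once the
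term $-2e^{3r}$ printed there is replaced by $-2e^{2r}$, as Eq.~(27) of that
paper also requires.

The roots of Eq.~\eqref{eq:iso} with $u=v$ have product $e^{-2r}<1$. At most
one of them lies outside the unit circle, and it is then real. The function $D$
is positive on $[1,\infty)$ and monotone on $(-\infty,-1]$, with
$D(-\infty)=v>0$. An unstable isolated eigenvalue therefore exists exactly when
$D(-1)<0$.

If $r<r_c$, then $D(-1)<c$. Either $D(-1)<0$, and the isolated eigenvalue is
unstable, or $0\le D(-1)<c$. In the latter case $\lambda(\varphi)$ is finite
and positive for $\varphi$ slightly below $\pi$, and (ii) gives unstable
multipliers.

If $r>r_c$, there is no unstable isolated eigenvalue. With $C=\cosh r>2$ and
$y=\cos\varphi$,
\[
 \mathrm{Re}\,D(e^{i\varphi})=v+\frac{|g|r^2}{2T}\,\frac{Cy-1}{(C-y)^2}.
\]
The last fraction has the derivative $(C^2+Cy-2)/(C-y)^3$, which is positive on
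$[-1,1]$. Thus $|D(e^{i\varphi})|\ge D(-1)>c$, and so
$\lambda(\varphi)\le\lambda(\pi)<0$. As for the long wavelengths, a zero of $G$
with $\mathrm{Re}\,\Lambda\ge0$ would be nonzero and would satisfy
$e^{(\Lambda+1)T}=1+1/d(\Lambda)$. But then
$\mathrm{Re}[\Lambda/(\Lambda+1)]>0$, so $\mathrm{Re}\,d>c$ and
$|1+1/d|<e^T$, a contradiction. Every sequence of exponents therefore has a
subsequence tending to a negative limit or to $-\infty$.

We conclude that, {\it for $g<0$ and large $N$, the splay state is unstable if
$\beta T<r_c$. It is stable if $\beta T>r_c$, and its largest exponent then
stays below a negative constant. A positive exponent proportional to $N$ occurs
exactly when the right-hand side of Eq.~\eqref{eq:Dpi} is negative.} The
short-wavelength exponents thus remain nonzero for $r>r_c$, although they tend
to zero for every fixed $\alpha$. This is the dependence on the order of limits
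discovered in Ref.~\cite{zlpt}.

All these statements concern the fixed point of the map \eqref{eq:map}. It is a
true orbit of the network provided that no neuron reaches the threshold before
its turn. A sufficient condition is $a-1+gE(t)>0$ at all times, since the level
$1$ can then be crossed only upwards. This is automatic for $g\ge0$. For $g<0$,
the Fourier series
\[
 T_NE(t)=\sum_{n\in\mathbb Z}\frac{r_N^2}{(r_N+2\pi in)^2}\,e^{2\pi int/\tau}
\]
gives $|T_NE-1|\le r_N^2/12$. The condition then holds for large $N$ whenever
$\gamma r^2<12$, and in particular for finite pulse-width.

As $g$ ranges over the negative axis, $\gamma=(a-1)(e^T-1)-1$ takes every
positive value, while $r$ can be set freely through $\beta$. The choice
$(r,\gamma)=(3,1)$ gives a true orbit that is stable under inhibition. The
choice $(r,\gamma)=(1,10)$ gives a true orbit with a positive exponent
proportional to $N$, because $\cosh1/\sinh^21>1.1$.

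\section{Conclusions and perspectives}\label{sec:end}

For both scalings of the pulse-width, the spectrum found in Ref.~\cite{zlpt}
follows from the determinant \eqref{eq:main} and the series \eqref{eq:poisson}.
Within a distance of order $1/N$ from $\mu=1$, only the central term of the
series survives, and mean-field theory results. Elsewhere near the unit circle
the whole series contributes, and it gives the short wavelengths. Away from the
circle, $\mu^N$ is exponentially large or small, and a quadratic equation for
the isolated eigenvalues remains.

We have not studied the shape of the excitatory stability boundary, which is
obtained in Ref.~\cite{zlpt} by solving the mean-field equation numerically.
Nor have we determined when the fixed point is a true orbit for inhibitory
pulses with $\gamma r^2\ge12$. The determinant calculation relies on the
linearity of the dynamics between spikes. It would be interesting to know
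whether the nonlinear velocity fields of Refs.~\cite{olmi12,olmi14} admit a
similarly short treatment.

\end{document}
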